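# Information lost in the kernel matrix: limits of the oracle property for sparse SAVE and directional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sparse dimension reduction methods, including coordinate-independent sparse estimation (CISE), see the data only through a kernel matrix and the sample covariance matrix. CISE has the oracle property when the number $p$ of predictors is fixed, and its authors asked what happens when $p$ exceeds the sample size $n$. For sliced average variance estimation (SAVE) and directional regression, we give lower bounds that cover every function of the two matrices. With standard normal predictors, a smooth symmetric single-index regression and a fixed number of equal slices, the matrices carry Fisher information $O\{\max(n-p,1)\}$ about the direction. For two balanced normal classes with known zero mean, one kernel eigenvalue $\lambda$ below an absolute constant and at most $q\ge2$ active predictors, the minimax squared error among functions of the two matrices is of order
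$$\min\Big[1,\ q\log\frac{ep}{q}\Big\{\frac1{n\lambda}+\frac{\bar p}{n(n-\bar p+1)\lambda^2}\Big\}\Big],\qquad \bar p=\min(p,n).$$
The second term is absent if the raw data may be used. In this model, with identity covariance, two active predictors and $n\lambda\to\infty$, a function of the two matrices can have the oracle property if and only if $p=o(n\lambda)$. This is exactly when the unpenalized estimator is already consistent.

## 1. Introduction

Let $y$ be a response and $x\in\mathbb R^p$ a vector of predictors. Sufficient dimension reduction looks for the central subspace, the smallest subspace on which $x$ can be projected without changing the conditional law of $y$ [Cook (1998)]. Sliced inverse regression [SIR; Li (1991)] estimates it from conditional means, and so misses directions on which $y$ depends symmetrically. Sliced average variance estimation [SAVE; Cook and Weisberg (1991)] and directional regression [DR; Li and Wang (2007)] use conditional second moments to recover such directions.

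Li (2007) wrote these methods as generalized eigenvalue problems for a kernel matrix $M_n$ and the sample covariance matrix $N_n$. Chen, Zou and Cook (2010) added a row-wise penalty, which gives CISE:
$$\min_V\Big\{-\operatorname{tr}(V^TM_nV)+\sum_{i=1}^p\theta_i\|v_i\|\Big\}\quad\text{subject to } V^TN_nV=I_d,$$
where $v_i^T$ is the $i$th row of $V$. For fixed $p$ they proved an exact oracle property for five kernels, SAVE and DR among them. In their Section 5 they asked whether the method and this property remain valid when $p>n$.

Later work has allowed $p$ to grow. Wu and Li (2011) treated methods based on regressing transformed responses on $x$. Lin, Zhao and Liu (2018) showed that ordinary SIR is consistent only when $p/n\to0$. Tan et al. (2018) analyzed the sparse generalized eigenvalue problem for any pair whose small submatrices are accurate. The high-dimensional versions of SAVE and DR, however, leave the original pair behind. Yu, Dong and Zhu (2016) recompute kernels on subsets of predictors, Qian, Ding and Cook (2019) regularize the covariance estimates, and Jin and Luo (2024) select columns of the slice moments. Jin and Luo explain informally why errors accumulate when all columns are kept.

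This leaves open whether a better penalty, or a bias correction, could rescue the original pair. The minimax lower bounds for sparse SIR and sparse principal components [Vu and Lei (2012), Lin et al. (2021), Huang, Tian and Lin (2023)] cannot decide the question. They concern the whole sample, so irrelevant predictors enter only through $\log p$. We instead bound the information in $(M_n,N_n)$, and find a much stronger dependence on $p$. We know of no earlier bound of this kind. The main tool is a determinantal formula for the signs of the eigenvalues of a real symmetric random matrix, given their absolute values. It builds on a calculation of Bornemann and La Croix (2015).

Section 2.1 gives an identity that explains the loss. Section 2.2 bounds the information for smooth symmetric regressions with equal slices, which answers the question about $p>n$ negatively for SAVE and DR. For a two-class normal model with known mean, Section 2.3 finds the minimax rate and Section 2.4 finds the range of the oracle property. Section 3 discusses the scope of the results. All proofs are in the Appendix.

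## 2. Theory

### 2.1. Motivation: what a second-order kernel retains

Let $X$ be the $n\times p$ data matrix, $X_c$ its centered version, and $N_n=X_c^TX_c/n$. Using only the responses, divide the observations into $H\ge2$ slices of size $n/H$. Let $\bar x_j$ and $\Sigma_{nj}$ be the mean and covariance matrix of slice $j$, with divisor $n/H$. Put $d_j=\bar x_j-\bar x$ and $A_j=\Sigma_{nj}+d_jd_j^T$, and let $B_n=H^{-1}\sum_jd_jd_j^T$ be the SIR kernel. The second-order kernels are
$$M_n^{\rm SAVE}=\frac1H\sum_j(\Sigma_{nj}-N_n)N_n^+(\Sigma_{nj}-N_n),$$
$$M_n^{\rm DR}=2F_n+2B_nN_n^+B_n+2\operatorname{tr}(N_n^+B_n)B_n,\qquad F_n=\frac1H\sum_j(A_j-N_n)N_n^+(A_j-N_n).$$
The Moore–Penrose inverse $N_n^+$ extends the usual definitions to $p\ge n$.

**Definition 1.** A *kernel procedure* is a possibly randomized measurable function of $(M_n,N_n)$.

CISE is a kernel procedure for every penalty, including with its adaptive weights and its AIC or BIC tuning. So is any method that thresholds or debiases the two matrices before solving an eigenvalue problem.

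Let $1_j$ be the indicator vector of slice $j$, let $E_j=\operatorname{diag}(1_j)$, and let $E_j'=E_j-(H/n)1_j1_j^T$. Let $R$ be the projection onto the orthogonal complement of the span of $1$ and the columns of $X$.

**Proposition 1.** *With $W_j=HE_j'-I_n$,*
$$M_n^{\rm SAVE}=(H-1)N_n-(H-2)B_n-\frac1{Hn}\sum_jX_c^TW_jRW_jX_c,$$
$$F_n=(H-1)N_n-B_n-\frac Hn\sum_jX_c^TE_jRE_jX_c.$$

Whatever SAVE and DR add to SIR therefore passes through $R$. For data in general position, $R$ has rank $(n-p-1)_+$, so each new predictor removes one dimension from it.

### 2.2. Symmetric regressions

We measure error by $D(v,\beta)$, the sine of the angle between the lines spanned by $v$ and $\beta$. Write
$$\beta_\theta=(\cos\theta,\sin\theta,0,\ldots,0)^T,\qquad 0<\theta<\pi/2.$$
In this family the two active predictors are known and only $\theta$ must be estimated. If $S$ is the score for $\theta$ in the whole sample, the Fisher information in the pair is
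$$\mathcal I_n=E[\{E(S\mid M_n,N_n)\}^2].$$
In both models below, with identity covariance, rotation equivariance makes $\mathcal I_n$ independent of $\theta$.

**Assumption 1.** The observations are independent copies of $(y,x)$, where $x\sim N(0,I_p)$ and $y$ has conditional density $f(y\mid\xi)$ with $\xi=\beta_\theta^Tx$. The function $f^{1/2}$ is even and continuously differentiable in $\xi$. With $\psi=\partial_\xi\log f$, the constant $C_f=E\{\psi^2(1+\xi^2)\}$ is finite.

Examples are $y=\xi^2+\epsilon$ and $y=\cos\xi+\epsilon$ with normal errors.

**Theorem 1.** *Suppose Assumption 1 holds, $n\ge4H$, and $M_n$ is the SAVE or DR kernel with $H$ equal slices.*

(i) *For every $p\ge2$, we have $\mathcal I_n\le20HC_f\max(n-p,1)$.*

(ii) *Fix $f$ and $H$, and let $p$ depend on $n$. If a kernel procedure $\hat v_n$ is consistent at every $\theta$ in some open interval, then $n-p\to\infty$. If also $a_nD(\hat v_n,\beta_\theta)=O_p(1)$ at each such $\theta$, with $a_n\to\infty$, then $a_n^2=O(n-p)$.*

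The whole sample has information $nE\psi^2$ for every $p$. Yet no kernel procedure is consistent on an interval when $p\ge n$, and none is root-$n$ consistent there when $p/n\to1$. Part (ii) requires no uniformity in $\theta$, so it applies to pointwise statements such as the oracle property.

### 2.3. The minimax rate for kernel procedures

For weak signals the loss begins long before $p$ approaches $n$. We determine its order in a two-class case of the normal inverse model of Cook and Forzani (2009).

**Assumption 2.** The sample size $n\ge6$ is even and $p\ge5$. Half of the $y_i$ equal $1$ and half equal $-1$. The predictors are independent, with
$$x_i\sim N(0,\ \Sigma+y_i\lambda^{1/2}\Sigma\beta\beta^T\Sigma),\qquad \Sigma>0,\quad\beta^T\Sigma\beta=1.$$
The means are known to be zero and are not estimated. Thus, with $J=\operatorname{diag}(y_1,\ldots,y_n)$,
$$N_n=X^TX/n,\qquad\Delta_n=X^TJX/n,\qquad M_n=\Delta_nN_n^+\Delta_n.$$

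Here $M_n$ is the SAVE kernel and the DR kernel is $2M_n$. The linearity and constant variance conditions hold. The population pair has one nonzero eigenvalue, $\lambda$, with eigenvector $\beta$. Centering each class at its own mean and using the pooled covariance matrix gives the same experiment with $n-2$ in place of $n$. Put
$$\bar p=\min(p,n),\qquad n_*=\frac{n(n-\bar p+1)}{\bar p},\qquad \eta=\frac1{n\lambda}+\frac1{n_*\lambda^2}.$$
Below, $\lambda_0$, $c$ and $C$ are positive absolute constants.

**Proposition 2.** *Suppose Assumption 2 holds with $\Sigma=I_p$ and $0<\lambda\le\lambda_0$. The Kullback–Leibler divergence between the laws of $(M_n,N_n)$ under $\beta$ and $\beta'$ is at most $CD^2(\beta,\beta')/\eta$. Also, $\mathcal I_n\le C/\eta$.*

To attain this bound we replace the CISE penalty by a constraint on the number of active predictors:
$$\tilde v_q\in\arg\max\{v^TM_nv:\ v^TN_nv=1,\ \|v\|_0\le q\}.\tag{2.1}$$

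**Theorem 2.** *Suppose Assumption 2 holds, $0<\lambda\le\lambda_0$ and $2\le q\le p$. Then*
$$c\min\Big(1,\eta q\log\frac{ep}q\Big)\le\inf_{\hat v}\ \sup_{\Sigma,\ \|\beta\|_0\le q}ED^2(\Sigma^{1/2}\hat v,\Sigma^{1/2}\beta)\le C\min\Big(1,\eta q\log\frac{ep}q\Big),$$
*where the infimum is over kernel procedures. The lower bound holds already for $\Sigma=I_p$, and $\tilde v_q$ attains the upper bound. If $M_n$ is replaced by $\Delta_n$ in (2.1), the upper bound holds with $1/(n\lambda)$ in place of $\eta$.*

When $p\le n/2$, we have $\eta\asymp(n\lambda)^{-1}\{1+p/(n\lambda)\}$. So if $p/n$ tends to a limit in $(0,1)$, kernel procedures need a sample size of order $q\log(ep/q)/\lambda^2$, whereas $q\log(ep/q)/\lambda$ suffices with the raw data. For fixed $q$ and $\lambda$, a kernel procedure can be uniformly consistent if and only if $(n-p)/\log n\to\infty$. With the raw data, $\log p=o(n)$ suffices.

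### 2.4. The range of the oracle property

Theorem 2 leaves open whether the oracle's limiting distribution can be matched when $p/(n\lambda)$ tends to a small positive constant. To settle this, let $\dot v_n$ be the ordinary SAVE estimator computed from $(y,x_1,x_2)$ alone.

**Definition 2.** A procedure $\hat v_n$ has the *exact oracle property* at $\theta$ if its support is $\{1,2\}$ with probability tending to one, and $\{n\lambda/(1-\lambda)\}^{1/2}D(\hat v_n,\beta_\theta)$ has the same limit law as the corresponding quantity for $\dot v_n$.

For fixed $\lambda$ this is the property in Theorem 3 of Chen, Zou and Cook (2010). The limit law turns out to be that of $|N(0,1)|$.

**Theorem 3.** *Suppose Assumption 2 holds with $\Sigma=I_p$ and $\beta=\beta_\theta$. Let $p$ and $\lambda\le\lambda_0$ depend on $n$, with $n\lambda\to\infty$. The following are equivalent.*

(a) *$p/(n\lambda)\to0$.*

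(b) *The unpenalized estimator $\tilde v_p$, with ties broken by a rotation-equivariant random rule, is consistent.*

(c) *Some kernel procedure has the exact oracle property at every $\theta$ in some open interval.*

*Under (a), $\tilde v_2$ has the exact oracle property at every $\theta\in(0,\pi/2)$.*

In this model, therefore, no penalty can deliver the oracle property in a dimension where the unpenalized estimator is inconsistent.

## 3. Discussion

The lower bounds concern the reduction of the data to $(M_n,N_n)$. They do not restrict methods that return to the observations, for instance by recomputing the kernel on selected predictors or by cross-validation. They show that some departure from the original pair, as in the high-dimensional methods cited in Section 1, is necessary for SAVE and DR. They say nothing against CISE with first-order kernels.

Our proofs use exactly equal slices. With unequal slices, Proposition 1 acquires a further term that is linear in the slice covariance matrices, and we make no claim for that case. Theorem 1 covers the usual centered kernels and any number of slices. The sharp results, Theorems 2 and 3, are proved only under Assumption 2 with $\lambda\le\lambda_0$. Finally, (2.1) is a combinatorial problem. It shows that the bounds are attained, but we have not shown that the CISE algorithm attains them.

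## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^a}$ for the $L^a$ norm of a random variable, and $P_{\mathcal V}$ for the projection onto a subspace $\mathcal V$. Constants may change from line to line.

**Proof of Proposition 1.** We have $X_cN_n^+X_c^T/n=I-11^T/n-R$ and $\Sigma_{nj}-N_n=X_c^TW_jX_c/n$. Also $X_c^TW_j1=0$ and
$$H^{-1}\sum_jW_j^2=I+(H-2)\sum_jE_j'.$$
Since $X_c^T(\sum_jE_j')X_c/n=N_n-B_n$, the first identity follows. Similarly, $A_j=(H/n)X_c^TE_jX_c$ gives
$$A_jN_n^+A_j=HA_j-d_jd_j^T-(H^2/n)X_c^TE_jRE_jX_c.$$
Average over $j$ and use $H^{-1}\sum_jA_j=N_n$. ∎

The first lemma turns information bounds into statements about convergence in law. It is a version of the van Trees argument [see Gill and Levit (1995)] with a bounded test function. Both of our models are differentiable in quadratic mean, because the root densities are continuously differentiable in $\theta$ and the information is finite and constant [van der Vaart (1998), Lemma 7.6].

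**Lemma 1.** *Let $\hat v_n$ be a kernel procedure and let $a_n\to\infty$. In each part, the hypothesis is assumed at every $\theta$ in an open interval $\Theta$.*

(i) *If $\hat v_n$ is consistent, then $\mathcal I_n\to\infty$.*

(ii) *If $a_nD(\hat v_n,\beta_\theta)=O_p(1)$, then $a_n^2=O(\mathcal I_n)$.*

(iii) *If $\hat v_n$ has support $\{1,2\}$ with probability tending to one and $a_nD(\hat v_n,\beta_\theta)\Rightarrow|N(0,1)|$, then $\liminf\mathcal I_n/a_n^2\ge1$.*

**Proof.** Let $\hat\theta\in[0,\pi)$ minimize $D(\hat v_n,\beta_{\hat\theta})$. Then $|\sin(\hat\theta-\theta)|\le2D(\hat v_n,\beta_\theta)$, and $|\sin(\hat\theta-\theta)|=D(\hat v_n,\beta_\theta)$ when the support is $\{1,2\}$.

Put $Z=a(\hat\theta-\theta)$ and $g(z)=L\tanh(z/L)$. The derivative of $E_\theta g(Z)$ in $\theta$ is $-aE_\theta g'(Z)+E_\theta\{g(Z)S\}$. Here $S$ can be replaced by $E(S\mid M_n,N_n)$. Integrating over $\Theta$ and using the Cauchy–Schwarz inequality gives
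$$a\int_\Theta E_\theta g'(Z)\,d\theta\le2L+\mathcal I_n^{1/2}\int_\Theta\{E_\theta g^2(Z)\}^{1/2}d\theta.$$

For (i), suppose $\mathcal I_n$ is bounded along a subsequence. With $a$ fixed and $L=1$, the limit of this inequality is $a|\Theta|\le2$, which is false for large $a$.

For (ii), take $a=a_n$ and $L=1$. By tightness and Fatou's lemma, the integral on the left stays away from zero.

For (iii), take $a=a_n$. Since $g'$ and $g^2$ are even, dominated convergence gives $Eg'(Z_0)\le\liminf(\mathcal I_n^{1/2}/a_n)\{Eg^2(Z_0)\}^{1/2}$ with $Z_0\sim N(0,1)$. Let $L\to\infty$. ∎

**Proof of Theorem 1.** Part (ii) follows from (i) and Lemma 1. If $p<n/2$, then $\mathcal I_n\le nE\psi^2\le2(n-p)C_f$. So assume $p\ge n/2$, and put $m=(n-p-1)_+$.

In this proof $\xi=X\beta_\theta$, $z=X\,\partial_\theta\beta_\theta$, and $\psi$ is the vector with entries $\psi(y_i,\xi_i)$. Thus $S=\psi^Tz$. Let $\mathcal W$ be the span of the vectors $1_j$ and the columns of all the $E_jR$. Let $\mathcal V=\mathcal W+\operatorname{span}(\xi)$. By Proposition 1, the pair $(M_n,N_n)$ is a function of
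$$\mathcal G=(y,\xi,R,X^TX,P_{\mathcal V}X).$$

The reflection $2P_{\mathcal V}-I$ is determined by $(y,\xi,R)$ and fixes $1$, $\xi$ and the range of $R$. It therefore preserves the conditional law of $X$ given $(y,\xi,R)$. It also leaves $\mathcal G$ unchanged. Hence $E(S\mid\mathcal G)=\psi^TP_{\mathcal V}z$.

Suppose $p\le n-1$ and condition on $(y,\xi,R)$. The part of $z$ in $\operatorname{span}(1,\xi)$ is standard normal. The rest is independent of it, isotropic in a space of dimension $p-1$, and has squared length $\chi^2_{n-2}$. Since $(n-2)/(p-1)\le2$, we get $E(zz^T\mid y,\xi,R)\le2I$. This also holds for $p\ge n$, where $R=0$. Therefore
$$\mathcal I_n\le2E\|P_{\mathcal V}\psi\|^2.\tag{A.1}$$

Next,
$$\|P_{\mathcal V}\psi\|^2\le3\|P_{\mathcal W}\psi\|^2+\frac{4(\psi^T\xi)^2}{\|\xi\|^2}+\frac{2\|\psi\|^2\|P_{\mathcal W}\xi\|^2}{\|\xi\|^2}.\tag{A.2}$$
If $\|P_{\mathcal W}\xi\|^2>\|\xi\|^2/2$, the last term alone is an upper bound. Otherwise the first two terms suffice, because
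$$\|P_{\mathcal V}\psi\|^2=\|P_{\mathcal W}\psi\|^2+\frac{(\psi^T\xi-\psi^TP_{\mathcal W}\xi)^2}{\|\xi-P_{\mathcal W}\xi\|^2}.$$

Given $(y,\xi)$, the range of $R$ is distributed as the span of $m$ standard normal vectors in $\operatorname{span}(1,\xi)^\perp$. Their images under $E_j'$ lie in a space of dimension $n/H-1$. They have identity covariance there, except that one direction $e$ has variance at most one.

By symmetry, the expected projection onto the span of these images has $e$ as an eigenvector and a single eigenvalue on the complement of $e$. The latter is at most $m/(n/H-2)$, since the trace is at most $m$. Shrinking the $e$-coordinates of the vectors can only shorten the projection of $e$ onto their span, so the eigenvalue for $e$ is at most $m/(n/H-1)$. As $n\ge4H$,
$$E(P_{\mathcal W}\mid y,\xi)\le\frac Hn\sum_j1_j1_j^T+\frac{2Hm}nI.$$

Now condition only on $y$ and all the $|\xi_i|$. The signs of the $\xi_i$ are independent and uniform, and $\psi_i$ is odd in $\xi_i$. So for $u=\xi$ and for $u=\psi$, the conditional mean of $\|P_{\mathcal W}u\|^2$ is at most $2H(m+1)\|u\|^2/n$.

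Finally, $E(\psi_i\mid\xi_i)=0$ gives
$$E\frac{(\psi^T\xi)^2}{\|\xi\|^2}\le nE(\psi_1^2\xi_1^2)\,E\frac1{\chi^2_{n-1}}=\frac n{n-3}E(\psi_1^2\xi_1^2).$$
The mean of (A.2) is thus at most $10H(m+1)C_f$. Since $m+1=\max(n-p,1)$, (A.1) completes the proof. ∎

The next lemma is the key to the sharp bounds. Its first step, removing the absolute value from a Vandermonde determinant and separating indices by parity, is due to Bornemann and La Croix (2015). They used it to evaluate the normalizing constant at $h=0$; see also Bornemann and Forrester (2016). Negative correlation for symmetric determinantal laws is standard [Lyons (2003)]. What we need to show is that the signs have such a law.

**Lemma 2.** *Let $0<\sigma_1<\cdots<\sigma_k$. For $h\in\mathbb R^k$, let $\mu(h)$ and $\Gamma(h)$ be the mean and covariance matrix of the law*
$$\pi_h(\varepsilon)\propto e^{h^T\varepsilon}\prod_{i<j}|\varepsilon_j\sigma_j-\varepsilon_i\sigma_i|,\qquad\varepsilon\in\{-1,1\}^k.$$
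*Then $\mu(0)=0$ and*
$$\sum_j|\Gamma_{ij}(h)|\le2\Gamma_{ii}(h)=2\{1-\mu_i^2(h)\}.\tag{A.3}$$
*Consequently, $\|\mu(h)\|_{\ell^3}\le2\|h\|_{\ell^3}$.*

**Proof.** For $i<j$, the sign of $\varepsilon_j\sigma_j-\varepsilon_i\sigma_i$ is $\varepsilon_j$. The product in $\pi_h$ therefore equals
$$\det(\varepsilon_i^{\,i+l}\sigma_i^{\,l-1})_{i,l\le k}=\det\{V_0+\operatorname{diag}(\varepsilon)V_1\}.$$
Here $V_0$ keeps the entries $\sigma_i^{l-1}$ with $i+l$ even, and $V_1$ keeps the others. The matrix $V_0$ consists of two Vandermonde blocks in $s_i=\sigma_i^2$, up to row factors, so it is invertible.

Let $K'=V_1V_0^{-1}$. Let $P_o$ and $P_e$ be the monic polynomials whose roots are the $s_i$ with odd and even index, respectively. Entries of $K'$ whose indices have equal parity vanish. For odd $i$ and even $j$, Lagrange interpolation gives
$$K'_{ij}=\frac{\sigma_iP_e(s_i)}{\sigma_jP_e'(s_j)(s_i-s_j)},\qquad K'_{ji}=\frac{P_o(s_j)}{P_o'(s_i)(s_j-s_i)}.$$
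The derivative of $P_oP_e$ alternates in sign at consecutive roots. Hence $K'_{ij}/K'_{ji}=c_i/c_j$, where $c_i=\sigma_i|(P_oP_e)'(s_i)|>0$. It follows that
$$K=\operatorname{diag}(c)^{-1/2}K'\operatorname{diag}(c)^{1/2}$$
is symmetric, and $\pi_0(\varepsilon)=2^{-k}\det\{I+\operatorname{diag}(\varepsilon)K\}$.

Write $C_h=\operatorname{diag}(\cosh h_i)$ and $S_h=\operatorname{diag}(\sinh h_i)$. By multilinearity in the rows, $E_{\pi_0}e^{h^T\varepsilon}=\det(C_h+S_hK)$. Put
$$K_h=(S_h+C_hK)(C_h+S_hK)^{-1}.$$
This matrix is symmetric, since $C_h^2-S_h^2=I$ implies
$$(C_h+KS_h)(S_h+C_hK)=(S_h+KC_h)(C_h+S_hK).$$
The addition formulas for $\cosh$ and $\sinh$ now give
$$E_{\pi_h}e^{g^T\varepsilon}=\det(C_g+S_gK_h),\qquad g\in\mathbb R^k.$$

The left side is positive. Taking all coordinates of $g$ equal shows that $\|K_h\|\le1$. Differentiating at $g=0$ gives $\mu_i=(K_h)_{ii}$ and $\Gamma_{ij}=-(K_h)_{ij}^2$ for $i\ne j$. Each row of $K_h$ has length at most one, which proves (A.3).

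Finally, $\mu(0)=0$ by symmetry. The Jacobian of $\mu$ is $\Gamma$, whose absolute row and column sums are at most 2. Its operator norm on $\ell^3$ is therefore at most 2. ∎

**A canonical form.** From now on Assumption 2 holds with $\Sigma=I_p$ and $\lambda\le1/4$. Let $P_\beta$ be the law of $X$, and let $P_0$ be its law when $\lambda=0$. Unmarked expectations are under $P_\beta$. Put
$$\delta=\lambda^{1/2},\qquad\kappa=\frac\delta{1-\lambda},\qquad\omega=\delta\kappa,\qquad\xi=X\beta.$$
Then
$$\frac{dP_\beta}{dP_0}=(1-\lambda)^{-n/4}\exp\{(\kappa\,\xi^TJ\xi-\omega\|\xi\|^2)/2\}.\tag{A.4}$$
A direct calculation shows that the whole sample has information $n\omega$ for $\theta$, and that $\mathrm{KL}(P_\beta,P_{\beta'})=n\omega D^2(\beta,\beta')/2$.

Let $Q$ be an $n\times\bar p$ orthonormal basis of the column space of $X$, chosen as a function of that space, such that $Q^TJQ=\operatorname{diag}(t)$. Put
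$$k=\min(\bar p,n-\bar p),\qquad r=(\bar p-k)/2.$$
Under $P_0$, exactly $k$ of the $t_i$ lie in $(-1,1)$, with joint density proportional to
$$\prod_i(1-t_i^2)^{(n/2-k-1)/2}\prod_{i<j}|t_i-t_j|.$$
Each of $\pm1$ occurs $r$ times. For $p\le n/2$ this is the eigenvalue law of the matrix beta distribution [Muirhead (1982), Theorem 3.3.4]. For larger $p$, apply that law to the orthogonal complement. Since $J^2=I$, the two compressions of $J$ have opposite eigenvalues in $(-1,1)$, and $\operatorname{tr}J=0$ gives the multiplicities.

List first the $t_i=\varepsilon_i\sigma_i$ with $0<\sigma_1<\cdots<\sigma_k<1$. Given $\sigma$, the signs have law $\pi_0$ under $P_0$.

Let $A=Q^TX$. Under $P_0$, it is independent of $t$, and its law is invariant under orthogonal maps on either side. Moreover,
$$nN_n=A^TA,\qquad nM_n=A^T\operatorname{diag}(t_i^2)A.$$
Split $A$ into its first $k$ rows $A_1$ and its last $2r$ rows $A_2$. Then $(M_n,N_n)$ is a function of
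$$T=(\sigma,A_1,A_2^TA_2).$$

Put $b=A\beta$, $h_i=\kappa\sigma_ib_i^2/2$ for $i\le k$, and $\rho^2=\sum_{i>k}b_i^2$. Averaging (A.4) given $T$ shows that $T$ has likelihood ratio $(1-\lambda)^{-n/4}e^{\ell(b)}$, where
$$\ell(b)=-\omega\|b\|^2/2+\log E_{\pi_0}e^{h^T\varepsilon}+\log E_\tau e^{\kappa\rho^2\tau/2}.$$
Here $\tau$ has density proportional to $(1-\tau^2)^{r/2-1}$ on $(-1,1)$, because $A_2\beta$ is conditionally uniform on a sphere. The last term is absent if $r=0$. Let $\bar\tau$ be the mean of $\tau$ after tilting by $e^{\kappa\rho^2\tau/2}$. Then
$$\partial_i\ell(b)=\{\kappa\sigma_i\mu_i(h)-\omega\}b_i\quad(i\le k),\qquad\partial_i\ell(b)=\kappa(\bar\tau-\delta)b_i\quad(i>k).\tag{A.5}$$

Fix a unit vector $\beta_\perp$ orthogonal to $\beta$. Put
$$u=b/\|b\|,\qquad w=A\beta_\perp,\qquad b^\phi=b\cos\phi+w\sin\phi.$$
Given $(t,b)$, we can write
$$w=gu+\zeta v,\tag{A.6}$$
where $g\sim N(0,1)$, $\zeta^2\sim\chi^2_{n-1}$, and $v$ is uniform on the unit sphere of $u^\perp$, all independent. This holds under $P_0$ by invariance. It holds under $P_\beta$ because (A.4) depends only on $(t,b)$.

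We also use the usual bound for normal sample covariance matrices [Vershynin (2018), Theorem 4.6.1], applied to each class. If $\Omega$ is a fixed $p\times j$ matrix with orthonormal columns and $j\le s\le n$, then with probability at least $1-4e^{-s}$,
$$\|\Omega^T(N_n-I)\Omega\|+\|\Omega^T(\Delta_n-\delta\beta\beta^T)\Omega\|\le C(s/n)^{1/2}.\tag{A.7}$$
Let $\sigma_*=\max_i|t_i|\le1$. Taking $\Omega=I$ gives
$$\Pr[\sigma_*>C\{\delta+(s/n)^{1/2}\}]\le4e^{-s}\qquad\text{for all }s\ge\bar p,\tag{A.8}$$
the statement being trivial for $s>cn$.

Last, integrating out $\|b\|$ in (A.4) shows that, given $t$, the direction $u$ has density proportional to $(1-\delta\bar t)^{-n/2}$ on the sphere, where $\bar t=\sum_it_iu_i^2$. For Lipschitz $f$, the divergence theorem applied to the vector field $f(u_i)(e_i-u_iu)$ gives
$$E\{f'(u_i)(1-u_i^2)\mid t\}=E\{u_if(u_i)(\bar p-1-\nu_i)\mid t\},\tag{A.9}$$
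where
$$\nu_i=\frac{n\delta(t_i-\bar t)}{1-\delta\bar t},\qquad|\nu_i|\le4n\delta\sigma_*.$$

**Lemma 3.** *There is an absolute constant $C_0$ such that, if $\bar p\ge C_0n\lambda$, then for every $\phi$,*
$$\{E\|\nabla\ell(b^\phi)\|^4\}^{1/2}\le C\lambda^2(n-\bar p+1).$$

**Proof.** We first show that, for each $a\ge1$ and all $i$ and $\phi$,
$$\|\sigma_*\|_{L^a}\le C_a(\bar p/n)^{1/2},\qquad\|b_i^\phi\|_{L^a}\le C_a(n/\bar p)^{1/2}.\tag{A.10}$$
The first bound follows from (A.8). For large $C_0$, (A.8) also shows that $8n\delta\sigma_*\le\bar p$ except with probability $4e^{-\bar p}$. On this event, (A.9) with $f(u)=u^{2j-1}$ gives
$$E(u_i^{2j}\mid t)\le\frac{2(2j-1)}{\bar p}E(u_i^{2j-2}\mid t).$$
Since $|u_i|\le1$ on the exceptional event, $Eu_i^{2j}\le C_j\bar p^{-j}$. The same bound holds for $v_i$, because $v$ is conditionally uniform on a sphere. The variables $\|b\|$, $g$ and $\zeta$ have $L^a$ norms at most $C_an^{1/2}$. So (A.6) and Hölder's inequality give the second bound in (A.10).

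For the rest of the proof, evaluate $h$, $\rho$ and $\bar\tau$ at $b^\phi$.

*The first $k$ coordinates.* By Hölder's inequality and Lemma 2,
$$\sum_{i\le k}\mu_i^2(b_i^\phi)^2\le4\|h\|_{\ell^3}^2\Big\{\sum_{i\le k}(b_i^\phi)^6\Big\}^{1/3}\le\kappa^2\sigma_*^2\sum_{i\le k}(b_i^\phi)^6.$$
Hence (A.5) gives
$$\sum_{i\le k}(\partial_i\ell)^2\le2\kappa^4\sigma_*^4\sum_{i\le k}(b_i^\phi)^6+2\omega^2\sum_{i\le k}(b_i^\phi)^2.$$
By (A.10), the right side has $L^2$ norm at most $C\lambda^2kn/\bar p$, and $kn/\bar p\le2(n-\bar p)$.

*The last $2r$ coordinates.* Suppose $r\ge1$. Then $\bar p>n/2$, $k=n-\bar p$ and $n=2r+2k$. Put $\alpha=\rho^2/(2r)$. By (A.10), $\|\alpha\|_{L^a}\le C_a$.

Let $V$ be the variance of $\tau$ under the tilted law. For $r\ge3$, the negative log density has second derivative at least $r-2$, so $V\le1/(r-2)$ by the Brascamp–Lieb (1976) inequality. Since also $V\le1$, we have $V\le3/r$ for every $r$.

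Integrating the derivative of $(1-\tau^2)^{r/2}e^{\kappa\rho^2\tau/2}$ over $(-1,1)$ gives $\bar\tau=\kappa\alpha(1-\bar\tau^2-V)$. Subtracting $\delta=\kappa(1-\delta^2)$ yields
$$(\bar\tau-\delta)\{1+\kappa(\bar\tau+\delta)\}=\kappa(\alpha-1)(1-\bar\tau^2)-\kappa\alpha V.$$
Since $\bar\tau\ge0$,
$$\sum_{i>k}(\partial_i\ell)^2\le2\kappa^4r\alpha(|\alpha-1|+3\alpha/r)^2.\tag{A.11}$$
If $r\le k$, the right side has $L^2$ norm at most $C\lambda^2k$.

If $r>k$, then $r>n/4$, and we write
$$\rho^2-2r=(\|b^\phi\|^2-n)+2k-\sum_{i\le k}(b_i^\phi)^2.$$
Now $\|b^\phi\|^2=\|X(\beta\cos\phi+\beta_\perp\sin\phi)\|^2$ is a sum of $n$ independent normal squares, with total mean $n$. Therefore $\|\alpha-1\|_{L^a}\le C_a(n^{1/2}+k)/n$. The right side of (A.11) then has $L^2$ norm at most $C\lambda^2(1+k^2/n)\le C\lambda^2(1+k)$. ∎

**Proof of Proposition 2.** The whole sample gives both bounds with $n\lambda$ in place of $1/\eta$. Since $\min(n\lambda,n_*\lambda^2)\le2/\eta$, it remains to prove them with $n_*\lambda^2$.

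Take $\lambda_0\le1/(2C_0)$. If $\bar p<C_0n\lambda$, then $\bar p<n/2$ and $n\lambda\le2C_0n_*\lambda^2$, so there is nothing more to prove. Otherwise Lemma 3 applies. By data processing, it is enough to work with $T$.

The score of $T$ is $\nabla\ell(b)^Tw$. By (A.6) and Lemma 3,
$$\mathcal I_n\le\frac{n-1}{\bar p-1}E\|\nabla\ell(b)\|^2\le Cn_*\lambda^2.$$

For the divergence, write $\pm\beta'=\beta\cos\phi+\beta_\perp\sin\phi$ with $0\le\phi\le\pi/2$. The divergence between the two laws of $T$ is
$$\mathcal K(\phi)=E\{\ell(b)-\ell(b^\phi)\}.$$
Rotation invariance of $P_0$ gives $E_0\{e^{\ell(b)}\ell(b^\phi)\}=E_0\{e^{\ell(b^{-\phi})}\ell(b)\}$. Differentiate the right side and rotate back to obtain
$$\mathcal K'(\phi)=E\{\ell(b^\phi)\,\nabla\ell(b)^Tw\}.$$
The differentiation is justified by $\|\nabla\ell(b)\|\le(\kappa+\omega)\|b\|$, with $\kappa+\omega<1$ for small $\lambda_0$.

Now insert (A.6) and integrate by parts in $g$ and in $v$. The two rules are $E\{gG(g)\}=EG'(g)$ and, for a fixed vector $a$,
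$$E_v\{(a^Tv)G(v)\}=(\bar p-2)^{-1}E_v\{a^T\Pi\nabla G(v)\},$$
where $\Pi$ is the projection onto $\operatorname{span}(u,v)^\perp$. They give
$$\mathcal K'(\phi)=\sin\phi\ E\Big[\nabla\ell(b)^T\Big\{uu^T+\frac{\zeta^2}{\bar p-2}\Pi\Big\}\nabla\ell(b^\phi)\Big].$$
The operator norm of the matrix in braces has $L^2$ norm at most $Cn/\bar p$. Hölder's inequality and Lemma 3 give $\mathcal K'(\phi)\le Cn_*\lambda^2\sin\phi$. Since $\mathcal K(0)=0$ and $1-\cos\phi\le\sin^2\phi$, the result follows. ∎

**Proof of Theorem 2.** *Lower bound.* We use a local packing, as in Vu and Lei (2012). Put $j=\max\{1,\lfloor(q-1)/4\rfloor\}$, so that $p-1\ge4j$. By Lemma 4.10 of Massart (2007), there are $m$ binary vectors of length $p-1$ and weight $j$, at mutual Hamming distance greater than $j/2$, with
$$\log m\ge0.233\,j\log\{(p-1)/j\}\ge cq\log(ep/q).$$
Normalize them to unit vectors $z_1,\ldots,z_m$ on coordinates $2,\ldots,p$. For $0<a\le1$, set $\beta^{(0)}=e_1$ and $\beta^{(i)}=(1-a^2)^{1/2}e_1+az_i$.

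These vectors have at most $q$ nonzero entries, and their mutual distances $D$ are at least $a/2$. By Proposition 2, the divergence from each $\beta^{(i)}$ to $\beta^{(0)}$ is at most $Ca^2/\eta$. Take $a^2=\min\{1,c\eta q\log(ep/q)\}$, with $c$ so small that this divergence is at most $(\log m)/16$. By Fano's inequality in the form of Theorem 2.5 of Tsybakov (2009), any kernel procedure then has error at least $a/4$, with probability at least an absolute constant, under one of these parameters.

*Upper bound.* We have $v^TM_nv=\|PJXv\|^2/n$, where $P$ projects onto the column space of $X$. We may therefore standardize $x$ and take $\Sigma=I_p$. After standardization, both $\tilde v_q$ and $\beta$ lie in one of $\binom pq$ fixed subspaces, each of which contains $\beta$ and has dimension at most $2q$.

Fix one such subspace, with $p\times j$ orthonormal basis $\Omega$. Let $s\ge2q$ satisfy $s\eta\le c$, for a small $c$. This implies $p<n$ and $s\le cn$. Put
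$$U=X\Omega(\Omega^TX^TX\Omega)^{-1/2},\qquad G=U^TJU,\qquad Y=(I-UU^T)JU.$$
Then $Y^TY=I-G^2$. Write $P=UU^T+P'$. The predictors orthogonal to $\Omega$ are independent standard normals. So, given $X\Omega$, the projection $P'$ is uniform of rank $p-j$ in the orthogonal complement of $U$. With $\gamma=(p-j)/(n-j)$, the whitened kernel on this subspace is
$$U^TJPJU=\gamma I+(1-\gamma)(G^2+\mathcal E),\qquad\mathcal E=\frac{Y^T(P'-\gamma I)Y}{1-\gamma}.\tag{A.12}$$

For a fixed unit vector $z$ in that complement, $\|P'z\|^2$ is a beta variable with parameters $(p-j)/2$ and $(n-p)/2$. Chi-squared tail bounds show that it is within $C\{(ks)^{1/2}+s\}/n$ of $\gamma$, except with probability $4e^{-4s}$. A $1/4$-net with at most $9^j$ points then gives, except with probability $4e^{-s}$,
$$\|\mathcal E\|\le C\frac{(ks)^{1/2}+s}{n-p}\le C\lambda(s\eta)^{1/2}.\tag{A.13}$$
The last step uses $k/(n-p)^2\le4/n_*$ and $1/(n-p)\le4\lambda\eta$. Both are checked separately for $p\le n/2$ and $p>n/2$.

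Let $z_0$ and $\tilde z$ be the unit vectors proportional to $U^TX\beta$ and $U^TX\tilde v_q$. By (A.7),
$$\|G-\delta z_0z_0^T\|\le C(s/n)^{1/2}\le C\delta(s\eta)^{1/2}.\tag{A.14}$$
Hence $G^2+\mathcal E=\lambda(z_0z_0^T+\mathcal E')$ with $\|\mathcal E'\|\le C(s\eta)^{1/2}$. If $\tilde v_q$ lies in the subspace, comparing its objective with that of $\beta$ gives
$$D^2(\tilde z,z_0)\le\operatorname{tr}\{\mathcal E'(\tilde z\tilde z^T-z_0z_0^T)\}\le2\|\mathcal E'\|D(\tilde z,z_0).$$
The whitening has bounded condition number by (A.7), so $D^2(\tilde v_q,\beta)\le Cs\eta$.

Take $s=2q\log(ep/q)+a$ and a union bound over the subspaces. This gives $\Pr\{D^2(\tilde v_q,\beta)>Cs\eta\}\le8e^{-a}$ for every $a\ge0$, the case $s\eta>c$ being trivial. Integrating over $a$ proves the upper bound.

With $\Delta_n$ in place of $M_n$, the whitened matrix is $G$ itself. Only the first inequality in (A.14) is then needed, and it holds for every $p$ when $s\le cn$. The same argument gives the bound with $1/(n\lambda)$. ∎

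**Proof of Theorem 3.** *Equivalence of (a) and (b).* By rotation equivariance, the risk of $\tilde v_p$ does not depend on $\beta$. Theorem 2 with $q=p$ shows that it is of order $\min(1,p\eta)$. We have $p\eta\ge p/(n\lambda)$. If $p\le n/2$, then also $p\eta\le p/(n\lambda)+2\{p/(n\lambda)\}^2$. So the risk tends to zero exactly under (a).

*The law of the oracle.* Use the basis $(\beta,\beta_\perp)$ of the active plane, and let $N$ and $\Delta$ be the $2\times2$ blocks of $N_n$ and $\Delta_n$. By (A.7) and $n\lambda\to\infty$, the oracle solves $\Delta\dot v_n=\hat tN\dot v_n$ with $\hat t=\delta+O_p(n^{-1/2})$. The tangent of its angle with $\beta$ is
$$-\frac{\Delta_{21}-\hat tN_{21}}{\Delta_{22}-\hat tN_{22}}=\frac{\Delta_{21}-\delta N_{21}+O_p(n^{-1})}{\delta+O_p(n^{-1/2})}.$$
The average $\Delta_{21}-\delta N_{21}$ has mean zero and variance $(1-\lambda)/n$. By Lyapunov's theorem, $(n\omega)^{1/2}D(\dot v_n,\beta)\Rightarrow|N(0,1)|$.

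*(a) implies (c).* By Theorem 2, $\tilde v_2$ is consistent, so its support is $\{1,2\}$ with probability tending to one. Apply (A.12) to this plane. After whitening, $\tilde v_2$ and $\dot v_n$ are the leading eigenvectors of $G^2+\mathcal E$ and $G^2$. The eigengap of $G^2$ is $\lambda\{1+o_p(1)\}$, and (A.13) gives $\|\mathcal E\|=O_p(p^{1/2}/n)$. Therefore
$$D(\tilde v_2,\dot v_n)=O_p\{p^{1/2}/(n\lambda)\}=o_p\{(n\lambda)^{-1/2}\}.$$

*(c) implies (a).* By Lemma 1(iii), (c) implies $\liminf\mathcal I_n/(n\omega)\ge1$. Proposition 2 gives $\mathcal I_n\le Cn^2\lambda^2/\bar p$. This is at most $n\omega/2$ when $\bar p\ge C_1n\lambda$, for a large absolute constant $C_1$. Take $\lambda_0\le1/(4C_1)$. If (a) fails, we may thus pass to a subsequence on which
$$c_1n\lambda\le p\le C_1n\lambda\le n/4$$
for some $c_1>0$. On it $p\to\infty$, $k=p$ and $T=(\sigma,A)$. Constants may now depend on $c_1$. We show that $n\omega-\mathcal I_n\ge cn\omega$ for large $n$, which is a contradiction.

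The score is $S=\sum_i(\kappa\varepsilon_i\sigma_i-\omega)b_iw_i$. Given $T$, the signs have law $\pi_h$. By (A.6), $E(ww^T\mid t,b)\ge(n/p)(I-uu^T)$. Hence
$$n\omega-\mathcal I_n\ge E\operatorname{Var}(S\mid T)\ge\frac{\kappa^2n}p\Big[E\sum_i\sigma_i^2b_i^2\{1-\mu_i^2(h)\}-E\frac{\operatorname{Var}(\xi^TJ\xi\mid T)}{\|\xi\|^2}\Big].$$
The last expectation is at most $E\{(\xi^TJ\xi-n\delta)^2/\|\xi\|^2\}\le C$. Since $\kappa^2\ge\omega$ and $p\to\infty$, it suffices to prove that
$$\sum_i\sigma_i^2b_i^2\{1-\mu_i^2(h)\}\ge cp\quad\text{with probability at least }1/2.\tag{A.15}$$

With probability tending to one, we have $n/2\le\|b\|^2\le2n$, $\|N_n\|\le C$ and $\sigma_*\le C(p/n)^{1/2}$. On this event, $n\delta\sigma_*\le Cp$ and $\sum_ih_i\le Cp$.

Express $X$ in an orthonormal basis containing $\beta$. Take disjoint blocks $X_1$ and $X_2$ of $\lfloor p/4\rfloor$ and $\lfloor p/2\rfloor$ columns, neither containing $X\beta$. The submatrix $X_1^TJX_2$ of $n\Delta_n$ is distributed as $(X_1^TX_1)^{1/2}$ times an independent standard normal matrix. Its smallest singular value therefore exceeds $c(np)^{1/2}$ with probability tending to one. The $\sigma_i$ are the singular values of $N_n^{-1/2}\Delta_nN_n^{-1/2}$, so at least $\lfloor p/4\rfloor$ of them exceed $c(p/n)^{1/2}$.

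Next apply (A.9) with $f(u)=\max\{-a,\min(u,a)\}$ and $a=c'p^{-1/2}$, and sum over $i$. When $n\delta\sigma_*\le Cp$, this gives
$$E[\#\{i:|u_i|<a\}\mid t]\le Cc'p.$$
For small $c'$, Markov's inequality shows that this count is at most $p/16$ with conditional probability at least $3/4$.

Combining these facts, there are constants $c$ and $L$ such that, for large $n$ and with probability at least $1/2$, the sets
$$\mathcal A=\{i:\sigma_i^2b_i^2\ge c\},\qquad\mathcal B=\{i:h_i>L\}$$
satisfy $|\mathcal A|\ge p/8$ and $|\mathcal B|\le p/64$.

On this event, move the argument of $\mu$ from $0$ to $h$ in two stages. First raise the coordinates in $\mathcal B$, one at a time. While coordinate $j$ rises, (A.3) gives $\sum_i|d\mu_i|\le2\,d\mu_j$, and $\mu_j$ increases by at most 2. At the end of this stage $\sum_i|\mu_i|\le4|\mathcal B|$, so
$$\sum_{i\in\mathcal A}(1-\mu_i^2)\ge p/16.$$
Then raise the remaining coordinates linearly over $s\in[0,1]$. By (A.3), $|d\mu_i/ds|\le2L(1-\mu_i^2)$. So each $1-\mu_i^2$ retains at least the fraction $e^{-4L}$ of its value. This proves (A.15) and the theorem. ∎
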